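# Optimal Meshes for the Control Error in linear-quadratic PDE-constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** — We determine how fast finite elements on bisection meshes can approximate an optimal control. The problem is linear-quadratic, with a symmetric elliptic state equation, positive regularization and convex constraints. The control space is a Hilbert space of any dimension and is not discretized separately. We first show that if the response to each unit control can be resolved on its own mesh with $N$ elements, then one mesh with $O(N)$ elements resolves all responses. This leads to an exact criterion. The control has the rate $s+t$, stably under further refinement, for all data whose state and adjoint have the energy rate $s$, if and only if the linearized state and adjoint of each single control direction have the rate $t$. We then construct a product estimator for the control error and an adaptive algorithm. Beyond a resolution threshold, the algorithm is instance optimal for this product, with constants independent of the control space. For square-integrable loads and finite-dimensional control and observation spaces, a randomized variant needs a number of linear solves that is polylogarithmic in the dimensions and the accuracy.

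**Keywords:** Optimal control, Adaptive finite elements, Control error, Instance optimality

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope with an initial simplicial mesh $T_0$. The state space $V$ consists of the $H^1$ functions vanishing on $\Gamma_D$, a nonempty union of boundary faces of $T_0$. Its scalar product is $a(u,v)=\int_\Omega \mathsf A\nabla u\cdot\nabla v$, where $\mathsf A$ is symmetric, positive definite and piecewise constant on $T_0$. Let $Q$ and $Z$ be Hilbert spaces, $B:Q\to V^*$ and $C:V\to Z$ bounded linear operators, and $f,g\in V^*$. The state equation is

$$a(u,v)=\langle f+Bq,v\rangle\qquad\forall v\in V. \tag{1.1}$$

Given $\alpha>0$ and a nonempty closed convex set $Q_{ad}\subset Q$, we consider

$$\inf_{q\in Q_{ad}}\ \tfrac12\|Cu\|_Z^2-\langle g,u\rangle+\tfrac\alpha2\|q\|_Q^2\qquad\text{subject to (1.1)}. \tag{1.2}$$

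Tracking an observation $\chi\in Z$ corresponds to $g=C^*\chi$. Replacing $V$ by the Lagrange space $V_T$ of fixed degree on a mesh $T$ gives the discrete solution $(q_T,u_T)$. The control space is left unchanged [20]; it may itself be a finite element space.

We ask how many elements are needed to make $\|q-q_T\|_Q$ small, and how an algorithm can find them. Becker [3] bounded this error by products of residuals and weights. His weights are the linearized state and adjoint in the single, unknown direction $q_T-q$. He proposed an adaptive algorithm and left its convergence and optimal speed open.

Optimal rates are known for the combined error of control, state and adjoint in energy-type norms [17]. That error is generally of lower order than the control error. The higher order is captured for distributed control on convex domains in [18], and compactness is used to sharpen a posteriori bounds in [15].

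The closest work is that of Becker, Innerberger and Praetorius [5]. For finitely many controls and observations they obtain the rate $s+t$ of goal-oriented adaptivity [24, 14]. Their estimator sums over bases of $Q$ and $Z$, and their constants depend on both dimensions. They point out in [5, Remark 6] that it is unclear how to proceed if $\dim Q=\infty$. The multigoal method of [4] needs only two solves per mesh, but its constants also depend on the number of goals. For a single goal in two dimensions, instance optimality is proved in [21], building on [12].

The difficulty in infinite dimension is that the direction of the error is unknown, and different directions call for different meshes. We show that this costs only a constant factor. Our results are the following.

- Theorem 3.1 exchanges the supremum over the unit ball of a Hilbert space with the minimum over meshes.
- Theorem 3.2 gives a necessary and sufficient condition for the control to gain the rate $t$ over the state and adjoint. The rate is required to persist under refinement and to hold for all data in an approximation class. No regularity theory is used.
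- Theorem 4.1 shows that an adaptive algorithm matches a product of best approximation errors, once the comparison meshes resolve the reduced Hessian. In this benchmark, every factor and every direction has its own best mesh.
- Theorem 5.1 treats square-integrable loads and $\dim Q,\dim Z\le n$. It obtains the same guarantee, up to an arbitrarily small threshold in the benchmark, with high probability and polylogarithmically many solves.

Theorem 3.1 is an analogue for meshes of Maurey's factorization theorem [23], from which the use of random signs is taken. A related fact, for optimally chosen bases, is the agreement of linear and nonlinear rates on Hilbert balls [11]. Our marking step adapts the local-ratio and primal-dual methods for covering problems [2, 7]. Section 5 uses matrix multiplicative weights [1], much as they are used for outlier removal in [13].

### 1.1. Notation.

A *mesh* is a conforming refinement of $T_0$ by newest vertex bisection, with $T_0$ labelled as in [27]. We write $I(T)$ for the set of simplices that were bisected to produce $T$, and $|T|:=\#I(T)=\#T-\#T_0$. The relation $T\le T'$ means $I(T)\subset I(T')$. The overlay $T\oplus T'$ is the mesh with $I(T\oplus T')=I(T)\cup I(T')$. If $T$ arises from $T_0$ by successively refining marked sets $M_j$, the closure estimate [6, 27] states

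$$|T|\le K_0\sum_j\#M_j. \tag{1.3}$$

Norms carry no subscript when the space is clear. The orthogonal projector of $V$ onto $V_T$ is $P_T$. The letter $K$ and the symbol $\lesssim$ indicate constants independent of the meshes.

## 2. HYPOTHESES AND STRUCTURE OF THE PROBLEM

Let $S:V^*\to V$ be the solution operator of $a$, and let $S_T=P_TS$. We denote the continuous and discrete reduced functionals by $j$ and $j_T$. The adjoint state and the linearized state and adjoint in direction $p\in Q$ are

$$z=S(C^*Cu-g),\qquad w_p=SBp,\qquad y_p=SC^*Cw_p .$$

For $p=q_T-q$, the functions $w_p$ and $y_p$ are the weights $\delta u$ and $\delta z$ of [3]. We fix $\gamma>0$ such that

$$j''(p,p)=\|Cw_p\|^2+\alpha\|p\|^2\ge\gamma\|p\|^2\qquad\forall p\in Q. \tag{H1}$$

The choice $\gamma=\alpha$ is always possible.

Next we need an estimator for the state equation. Let $F$ be a Hilbert space of loads, continuously embedded in $V^*$. For $\tau\in T$ let $\eta_T(\tau;l)^2$ be a bounded nonnegative quadratic form in $l\in F$. Put $\eta_T(M;l)^2=\sum_{\tau\in M}\eta_T(\tau;l)^2$ and $\eta_T(l)=\eta_T(T;l)$. We suppose that there is $\Lambda\ge1$ such that, for all meshes $T,T'$ and all $l\in F$,

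$$\|(S-S_T)l\|\le\eta_T(l),\qquad \eta_T(l)^2\le\Lambda\,\eta_{T'}(l)^2+\Lambda\,\eta_T(T\cap I(T');l)^2. \tag{H2}$$

If $T'\le T$, then $T\cap I(T')$ is empty. Hence

$$\eta_T(l)\le\sqrt\Lambda\,\eta_{T'}(l)\qquad\text{for }T'\le T. \tag{2.1}$$

In the two examples below we write $\hat T=T\oplus T'$, $R=T\setminus\hat T=T\cap I(T')$ and $v=(S_{\hat T}-S_T)l$. Both estimators are scaled so that their reliability constant is one.

**Example 2.1.** Let $F=L^2(\Omega)\times L^2(\partial\Omega\setminus\Gamma_D)$ and let $\eta_T$ be the standard residual estimator of $S_Tl$. It satisfies [9, 8]

$$\|v\|\lesssim\eta_T(R;l),\qquad \eta_T(T\setminus R;l)\le\eta_{\hat T}(l)+K\|v\|,\qquad\eta_{\hat T}(l)\lesssim\eta_{T'}(l).$$

Together these give (H2). This example covers distributed and Neumann controls and observations.

**Example 2.2.** Let $F=V^*$ and $\rho=l-a(S_Tl,\cdot)$. For a vertex $x$, let $V_x\subset V$ consist of the functions supported in the star of $x$. Let $\eta_T(\tau;l)^2$ be the sum of $\|\rho\|_{V_x^*}^2$ over the vertices of $\tau$; compare [10]. Finite overlap of the stars gives $\eta_T(l)\lesssim\|(S-S_T)l\|$.

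With the hat functions $\varphi_x$ and a Scott–Zhang projector $\Pi$, we have for $\phi\in V$

$$\rho(\phi)=\sum_x\rho\big(\varphi_x(\phi-\Pi\phi)\big),\qquad\sum_x\|\varphi_x(\phi-\Pi\phi)\|^2\lesssim\|\phi\|^2 .$$

This proves reliability, so $\eta_T(l)$ is equivalent to the energy error. For $\phi=v$, one can choose $\Pi$ such that $v-\Pi v$ vanishes on $T\setminus R$ [9, Lemma 3.6]. Then $\|v\|^2=\rho(v)\lesssim\eta_T(R;l)\|v\|$, and (H2) follows from $\|(S-S_T)l\|^2=\|(S-S_{\hat T})l\|^2+\|v\|^2$. Evaluating this estimator requires local infinite-dimensional problems. We use it mainly to treat general loads in Theorem 3.2.

We begin with an a priori identity, which does not need (H2).

**Proposition 2.1.** *Let $r_T:=j'(q)-j_T'(q)\in Q^*$. Then*

$$r_T(p)=a(z-P_Tz,w_p)+a(u-P_Tu,y_p)-\big(C(u-P_Tu),C(w_p-P_Tw_p)\big), \tag{2.2}$$

*and $\alpha\|q-q_T\|\le\|r_T\|$. If $Q_{ad}=Q$, then also $\|r_T\|\le(\alpha+\|B\|^2\|C\|^2)\|q-q_T\|$.*

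**Proof.** We have $j'(q)(p)=\alpha(q,p)+a(z,w_p)$. The discrete state belonging to $q$ is $P_Tu$, so

$$j_T'(q)(p)=\alpha(q,p)+a(z,P_Tw_p)-(C(u-P_Tu),CP_Tw_p).$$

Subtraction gives (2.2). For $p=q_T-q$, the optimality conditions read $j'(q)(p)\ge0\ge j_T'(q_T)(p)$. Thus $\alpha\|p\|^2\le (j_T'(q_T)-j_T'(q))(p)\le r_T(p)$. Without constraints, $r_T=-j_T'(q)=j_T''(q_T-q,\cdot)$. $\square$

For a Hilbert space $X$ and a bounded linear operator $L:X\to F$, we define

$$\kappa_T(L)=\sup_{\|p\|\le1}\eta_T(Lp),\qquad\sigma_N(L)=\sup_{\|p\|\le1}\ \min_{|T|\le N}\eta_T(Lp). \tag{2.3}$$

In $\sigma_N(L)$ the mesh may depend on $p$. A single load is regarded as an operator on $X=\mathbb R$.

In the rest of this section and in Sections 4 and 5, we suppose that $f,g\in F$ and that $B:Q\to F$ and $C^*:Z\to F$ are bounded. Five operators enter the estimator. Each has an exact version $L^i$ and a version $L^i_T$ that is available on the mesh $T$:

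| $i$ | $u$ | $z$ | $w$ | $y$ | $c$ |
|---|---|---|---|---|---|
| $L^i$ | $f+Bq$ | $C^*Cu-g$ | $B$ | $C^*CSB$ | $C^*$ |
| $L^i_T$ | $f+Bq_T$ | $C^*Cu_T-g$ | $B$ | $C^*CS_TB$ | $C^*$ |

For a vector $x=(x_u,x_z,x_w,x_y,x_c)\ge0$, we set

$$\bar x=x_y+x_c^2x_w,\qquad\Phi(x)=x_zx_w+x_u\bar x,\qquad\Psi(x)=x_w\bar x .$$

We further put $\pi_w=\pi_c=0$ and

$$\pi_y(x)=x_c^2x_w,\qquad\pi_u(x)=x_w\Phi(x)/\gamma,\qquad\pi_z(x)=x_c^2x_u+\bar x\,\Phi(x)/\gamma .$$

**Proposition 2.2.** *Suppose (H1) and (H2), and let $k_i=\kappa_T(L^i_T)$. Then*

$$\gamma\|q-q_T\|\le\Phi(k),\qquad\kappa_T(L^i-L^i_T)\le\pi_i(k)\quad\text{for all }i. \tag{2.4}$$

**Proof.** Let $D=S-S_T$. Galerkin orthogonality gives $|\langle l',Dl\rangle|\le\eta_T(l')\eta_T(l)$. In particular, $\|CDl\|\le k_c\,\eta_T(l)$. Direct calculation shows

$$(j'(q_T)-j_T'(q_T))(p)=\langle L_T^z,DBp\rangle+\langle L^y_Tp,DL_T^u\rangle+(CDL_T^u,CDBp).$$

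This is at most $\Phi(k)\|p\|$. For $p=q_T-q$, (H1) and the optimality conditions bound it from below by $\gamma\|p\|^2$. This proves the first inequality. The others follow from

$$L^y-L^y_T=C^*CDB,\qquad L^u-L_T^u=B(q-q_T),\qquad L^z-L^z_T=L^y(q-q_T)+C^*CDL_T^u,$$

together with $\kappa_T(L^y)\le k_y+\pi_y(k)=\bar k$. $\square$

## 3. THE BEST RATE FOR THE CONTROL

We construct a common mesh by letting many meshes vote on each bisection.

**Lemma 3.1.** *Let $\mathbf T$ be a random mesh with $|\mathbf T|\le N$, and let $0<\delta<1$. There is a deterministic mesh $T^\circ$ with $|T^\circ|\le K_0N/\delta$ and $\mathbb P(\tau\in I(\mathbf T))\le\delta$ for all $\tau\in T^\circ$.*

**Proof.** The probabilities $\mathbb P(\tau\in I(\mathbf T))$ sum to at most $N$. Hence at most $N/\delta$ simplices have probability greater than $\delta$. Starting from $T_0$, mark and refine these simplices as long as the current mesh contains one. None is marked twice, and (1.3) applies. $\square$

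**Theorem 3.1.** *Suppose (H2), and put $K_1=24\Lambda^3K_0^2$. For every Hilbert space $X$, every bounded linear $L:X\to F$ and every $N$,*

$$\min_{|T|\le K_1N}\ \sup_{\|p\|\le1}\eta_T(Lp)\ \le\ 2\Lambda\,\sup_{\|p\|\le1}\ \min_{|T|\le N}\eta_T(Lp). \tag{3.1}$$

**Proof.** Write $\sigma=\sigma_N(L)$ and $N_1=12\Lambda^2K_0N$.

*Step 1.* We show that for any finite family with $\sum_j\|p_j\|^2\le1$, there is a mesh $T^\circ$ with

$$|T^\circ|\le N_1,\qquad\sum_j\eta_{T^\circ}(Lp_j)^2\le2\Lambda\sigma^2. \tag{3.2}$$

Let $p=\sum_j\epsilon_jp_j$ with independent uniform signs $\epsilon_j$. Then $\mathbb E\|p\|^2\le1$. For each outcome choose $\mathbf T$ with $|\mathbf T|\le N$ and $\eta_{\mathbf T}(Lp)\le\sigma\|p\|$. Take $T^\circ$ from Lemma 3.1 with $\delta=1/(12\Lambda^2)$.

For $\tau\in T^\circ$, the variable $\xi_\tau=\eta_{T^\circ}(\tau;Lp)^2$ equals $\epsilon^\top G\epsilon$ for a positive semidefinite matrix $G$. Therefore

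$$\mathbb E\xi_\tau^2=(\operatorname{tr}G)^2+2\sum_{i\ne j}G_{ij}^2\le3(\mathbb E\xi_\tau)^2 .$$

The Cauchy–Schwarz inequality gives

$$\mathbb E\big[\mathbf 1_{\tau\in I(\mathbf T)}\xi_\tau\big]\le\sqrt{3\delta}\,\mathbb E\xi_\tau=\frac1{2\Lambda}\mathbb E\xi_\tau .$$

We apply (H2) to $T^\circ$ and $\mathbf T$ and take expectations:

$$\mathbb E\,\eta_{T^\circ}(Lp)^2\le\Lambda\sigma^2+\tfrac12\,\mathbb E\,\eta_{T^\circ}(Lp)^2 .$$

Since $\mathbb E\,\eta_{T^\circ}(Lp)^2=\sum_j\eta_{T^\circ}(Lp_j)^2$, this is (3.2).

*Step 2.* There are finitely many meshes with $|T|\le N_1$. Each family as in Step 1 defines a vector $\big(\sum_j\eta_T(Lp_j)^2\big)_T$ indexed by these meshes. The set of all such vectors is convex, because families can be scaled and concatenated. By (3.2), it is disjoint from the open convex set $\{x:x_T>2\Lambda\sigma^2\ \forall T\}$.

A separating functional has nonnegative coefficients, which we normalize to a probability distribution. We obtain a new random mesh $\mathbf T$, independent of $p$, with $|\mathbf T|\le N_1$ and

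$$\mathbb E\,\eta_{\mathbf T}(Lp)^2\le2\Lambda\sigma^2\qquad\text{for all }\|p\|\le1 .$$

*Step 3.* Apply Lemma 3.1 to this random mesh with $\delta=1/(2\Lambda)$. The resulting mesh satisfies $|T^\circ|\le K_1N$. For each fixed $p$ with $\|p\|\le1$, the expectation of (H2) gives

$$\eta_{T^\circ}(Lp)^2\le2\Lambda^2\sigma^2+\tfrac12\eta_{T^\circ}(Lp)^2 .$$

This proves (3.1). $\square$

For statements about rates, no uniformity in $p$ has to be assumed. This follows from the usual Baire argument.

**Lemma 3.2.** *Let $Y$ be a quasi-Banach space. Let $d_N:Y\to[0,\infty)$ be continuous, absolutely homogeneous and nonincreasing in $N$, with $d_{2N}(x+x')\lesssim d_N(x)+d_N(x')$. If $d_N(x)=O(N^{-r})$ for every $x$, then $d_N(x)\lesssim N^{-r}\|x\|$ uniformly in $x$ and $N\ge2$.*

**Proof.** The closed sets $\{x:N^rd_N(x)\le m\ \forall N\ge1\}$, $m\in\mathbb N$, cover $Y$. One of them contains a ball. Every sufficiently small $x$ is a difference of two points of that ball. Subadditivity, monotonicity and homogeneity give the claim. $\square$

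**Corollary 3.1.** *Under the assumptions of Theorem 3.1, suppose $\sigma_N(Lp)=O(N^{-t})$ for every $p\in X$. Then $\sigma_N(L)=O(N^{-t})$ and $\min_{|T|\le N}\kappa_T(L)=O(N^{-t})$.*

**Proof.** By (2.1) and overlay, Lemma 3.2 applies to $d_N(p)=\sigma_N(Lp)$. Then use (3.1). $\square$

We turn to the true control error. Let $e_N(v)=\min_{|T|\le N}\|v-P_Tv\|$. The approximation class $\mathcal A^s$ consists of the $v\in V$ with

$$\|v\|_{\mathcal A^s}=\|v\|+\sup_{N\ge1}N^se_N(v)<\infty .$$

It is a quasi-Banach space [25]. On a particular mesh, the control error can be small through cancellation and grow again after refinement. We therefore measure it by

$$E_N=\min_{|T|\le N}\ \sup_{T'\ge T}\|q-q_{T'}\|. \tag{3.3}$$

No reliable estimator that is monotone under refinement, up to a constant, can have a better rate than $E_N$.

The next lemma is a converse of the duality argument for adaptive meshes.

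**Lemma 3.3.** *Let $s,t>0$ and $w\in V$. Suppose that for every $v\in\mathcal A^s$,*

$$d_N(v):=\min_{|T|\le N}\ \sup_{T'\ge T}|a(v-P_{T'}v,w)|=O(N^{-s-t}).$$

*Then $w\in\mathcal A^t$.*

**Proof.** The functions $d_N$ are Lipschitz on $V$, and overlay gives $d_{2N}(v+v')\le d_N(v)+d_N(v')$. By Lemma 3.2, $d_N(v)\le KN^{-s-t}\|v\|_{\mathcal A^s}$ for $N\ge2$.

Write $e_n=e_n(w)$ and fix an integer $m>4^t$. For $j\ge1$ and $N=2^j$, define $\beta_j\ge0$ by

$$\beta_j^2=e_{mN}^2-e_{2mN}^2 .$$

Among the $m$ numbers $n=mN,(m+1)N,\dots,(2m-1)N$, there is one with $e_n^2-e_{n+N}^2\le\beta_j^2/m$. Let $T$ be a best mesh for $w$ with $|T|\le n$. Let $T'$ be its overlay with a best mesh of size at most $4mN$, and put $v=(P_{T'}-P_T)w$. Then $|T'|\le6mN$, and

$$\|v\|^2\ge e_n^2-e_{4mN}^2\ge\beta_{j+1}^2,\qquad\|v\|_{\mathcal A^s}\le2(6mN)^s\|v\| .$$

Let $\hat T$ be the overlay of $T$ with a mesh attaining $d_N(v)$, and put $\hat v=(P_{\hat T}-P_T)w$. Since $|\hat T|\le n+N$, we have $\|\hat v\|^2\le e_n^2-e_{n+N}^2\le\beta_j^2/m$. Moreover,

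$$\|v\|^2-a(v,\hat v)=a(v,w-P_{\hat T}w)=a(v-P_{\hat T}v,w)\le d_N(v)\le2K(6m)^sN^{-t}\|v\| .$$

It follows that

$$\beta_{j+1}\le m^{-1/2}\beta_j+2K(6m)^s2^{-jt}.$$

As $m^{-1/2}<2^{-t}$, we obtain $\beta_j\lesssim2^{-jt}$. Finally $e_n\to0$ by density, so $e_{m2^j}^2=\sum_{i\ge j}\beta_i^2\lesssim2^{-2jt}$. $\square$

**Theorem 3.2.** *Fix $\alpha>0$, bounded linear operators $B:Q\to V^*$ and $C:V\to Z$, and numbers $s,t>0$. The following statements are equivalent.*

1. *For every $p\in Q$, both $w_p$ and $y_p$ belong to $\mathcal A^t$.*
2. *$E_N=O(N^{-s-t})$ for every nonempty closed convex $Q_{ad}$ and all $f,g\in V^*$ for which $u,z\in\mathcal A^s$.*
3. *The same bound holds for $Q_{ad}=Q$ and all $f,g\in V^*$ for which $u,z\in\mathcal A^s$.*

**Proof.** Suppose (1). Apply Corollary 3.1, with the estimator of Example 2.2, to $B$ and $C^*CSB$. Overlay the two resulting meshes with best meshes for $u$ and $z$. This gives a mesh with $|T|\le4N$ such that, for all $T'\ge T$ and $p\in Q$,

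$$\|u-P_{T'}u\|+\|z-P_{T'}z\|\lesssim N^{-s},\qquad\|w_p-P_{T'}w_p\|+\|y_p-P_{T'}y_p\|\lesssim N^{-t}\|p\| .$$

By orthogonality, each term in (2.2) is bounded by a product of these errors. Proposition 2.1 gives (2). Clearly (2) implies (3).

Suppose (3). Every pair $(u,z)\in V\times V$ is the optimal state and adjoint for suitable data. Indeed, define $q$ by $\alpha(q,p)=-\langle Bp,z\rangle$ for all $p$, and take

$$f=a(u,\cdot)-Bq,\qquad g=C^*Cu-a(z,\cdot).$$

Fix $p\in Q$ and let $v\in\mathcal A^s$ be arbitrary. For $(u,z)=(0,v)$, Proposition 2.1 gives

$$|a(v-P_Tv,w_p)|\lesssim\|q-q_T\|\qquad\text{for every mesh }T.$$

By (3) and Lemma 3.3, $w_p\in\mathcal A^t$. For $(u,z)=(v,0)$, it gives

$$|a(v-P_Tv,y_p)|\lesssim\|q-q_T\|+\|v-P_Tv\|\,\|w_p-P_Tw_p\| .$$

Overlay a mesh attaining $E_N$ with best meshes for $v$ and $w_p$. On every refinement of this overlay, the right-hand side is $O(N^{-s-t})$. Lemma 3.3 now gives $y_p\in\mathcal A^t$. $\square$

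In particular, the gain $t$ does not depend on $s$ or $\alpha$.

## 4. THE ADAPTIVE ALGORITHM

Fix $0<\vartheta\le1/(12\Lambda)$. Each simplex carries a *price* $\varrho(\tau)$, equal to $1$ when the simplex is created. Given weights $\mu(\tau)\ge0$ on the current mesh with $1\le\mu(T)\le5$, a *marking step* proceeds as follows.

- Find the least $\lambda>0$ such that $M=\{\tau\in T:\lambda\mu(\tau)\ge\varrho(\tau)\}$ satisfies $\mu(M)\ge\vartheta$.
- Lower the price of each $\tau\in T\setminus M$ by $\lambda\mu(\tau)$, and refine $M$.

This is a bulk criterion, with elements ordered by $\varrho/\mu$. The prices allow us to count the marked elements even though the directions defining $\mu$ keep changing.

**Algorithm A.** Let $\varepsilon>0$ be given, and start with $T=T_0$.

1. Solve the discrete control problem on $T$.
2. For each of the five indices $i$, find a unit vector $p_i$ with $\eta_T(L_T^ip_i)\ge\frac12\kappa_T(L_T^i)$. Put $b_i=2\eta_T(L^i_Tp_i)$.
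3. Stop if $\Phi(b)\le\varepsilon$.
4. Perform a marking step with the weights below, and return to 1:
$$\mu(\tau)=\sum_{i:\,b_i>0}\frac{\eta_T(\tau;L^i_Tp_i)^2}{\eta_T(L_T^ip_i)^2}.$$

For $i=u,z$, step 2 is trivial. For the other indices, it asks for the top of the spectrum of a quadratic form, up to a factor of four. In this section we count elements only. Operations are considered in Section 5.

**Lemma 4.1.** *Let $T^*$ be a mesh. Suppose that each of the first $\ell$ marking steps satisfies $\mu(T\cap I(T^*))\ge2\vartheta$. Then these steps mark at most $5|T^*|/\vartheta$ simplices in total.*

**Proof.** Regard a step as paying $\min\{\varrho(\tau),\lambda\mu(\tau)\}$ to each $\tau\in T$. Over all steps, a simplex receives at most $1$, and a marked simplex receives exactly $1$. One step pays at most $5\lambda$.

By minimality of $\lambda$, the set $\{\tau:\lambda\mu(\tau)>\varrho(\tau)\}$ has weight less than $\vartheta$. Outside this set the payment is $\lambda\mu(\tau)$. So the step pays at least $\lambda\vartheta$ to $I(T^*)$. Summing over the steps gives $\vartheta\sum\lambda\le|T^*|$, and the number of marked simplices is at most $5\sum\lambda$. $\square$

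For given $N$, we put $\sigma_i=\sigma_N(L^i)$. Let $T^*$ be the overlay of the five meshes that Theorem 3.1 provides for the exact operators $L^i$. Then $|T^*|\le5K_1N$.

**Lemma 4.2.** *Let $T\le T'$, let $k$ be as in Proposition 2.2, and let $(p_j)$ be a finite family with $\sum_j\|p_j\|^2=1$. Put $\zeta(M)^2=\sum_j\eta_{T'}(M;L_T^ip_j)^2$. Then*

$$\zeta(T'\cap I(T^*))^2\le\frac{\zeta(T')^2}{2\Lambda}\qquad\text{implies}\qquad\zeta(T')\le3\Lambda^2(\sigma_i+\pi_i(k)).$$

**Proof.** Let $T''=T\oplus T^*$. By (2.1), (3.1) and (2.4),

$$\kappa_{T''}(L_T^i)\le\kappa_{T''}(L^i)+\kappa_{T''}(L^i-L_T^i)\le\sqrt\Lambda\,(2\Lambda\sigma_i+\pi_i(k)).$$

We have $T'\cap I(T'')=T'\cap I(T^*)$. Apply (H2) to $T'$ and $T''$ and sum over $j$. This gives $\zeta(T')^2\le\Lambda^2(2\Lambda\sigma_i+\pi_i(k))^2+\frac12\zeta(T')^2$. $\square$

**Lemma 4.3.** *For every $K\ge1$ there is $K'$, depending only on $K$, with the following property. If $k,x\ge0$ satisfy $k_i\le K(x_i+\pi_i(k))$ for all $i$, and $K'\Psi(x)\le\gamma$, then $\Phi(k)\le K'\Phi(x)$.*

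**Proof.** We find successively $k_w\lesssim x_w$, $k_c\lesssim x_c$, $\bar k\lesssim\bar x$, and

$$k_u\lesssim x_u+x_w\Phi(k)/\gamma,\qquad k_z\lesssim x_z+x_c^2k_u+\bar x\,\Phi(k)/\gamma .$$

Since $x_c^2x_w\le\bar x$, it follows that

$$\Phi(k)\lesssim x_zx_w+\bar x\,k_u+\Psi(x)\Phi(k)/\gamma\lesssim\Phi(x)+\Psi(x)\Phi(k)/\gamma .$$

For large $K'$, the last term is absorbed. $\square$

**Theorem 4.1.** *Suppose (H1), (H2) and the assumptions on the loads from Section 2. There is a constant $K$, depending only on $\Lambda$, $K_0$ and $\vartheta$, with the following property. Let $N$ be any integer for which $\sigma_i=\sigma_N(L^i)$ satisfy*

$$K\,\Phi(\sigma)\le\varepsilon,\qquad K\,\Psi(\sigma)\le\gamma. \tag{4.1}$$

*Then Algorithm A stops, and its output satisfies*

$$\gamma\|q-q_T\|\le\varepsilon,\qquad|T|\le KN .$$

**Proof.** We have $k_i\le b_i\le2k_i$, and hence $\Phi(k)\le\Phi(b)\le16\Phi(k)$. By Proposition 2.2, the error bound holds when the algorithm stops.

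Consider a marking step, and suppose $\mu(T\cap I(T^*))<2\vartheta$. Then each summand of $\mu$ gives this set a weight below $1/(2\Lambda)$. Lemma 4.2, with $T'=T$, yields $k_i\le6\Lambda^2(\sigma_i+\pi_i(k))$ for every $i$. This also holds trivially if $b_i=0$. By Lemma 4.3 and (4.1), we get $\Phi(b)\le16K'\Phi(\sigma)\le\varepsilon$, provided $K\ge16K'$. But then the algorithm would have stopped in step 3.

Thus every marking step satisfies the hypothesis of Lemma 4.1. At most $25K_1N/\vartheta$ simplices are ever marked. Each step marks at least one, so the algorithm stops, and (1.3) bounds $|T|$. $\square$

The second condition in (4.1) concerns the comparison meshes only. The algorithm does not need a fine initial mesh, and it uses neither $N$ nor $\gamma$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose that $\sigma_N(L^ip)=O(N^{-s_i})$ for each $i$ and each $p$ in the domain of $L^i$. Let all $s_i\ge0$, let $s_w>0$, and suppose*

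$$r:=\min\{s_z+s_w,\ s_u+s_y,\ s_u+s_w+2s_c\}>0 .$$

*Then Algorithm A stops with $|T|=O(\varepsilon^{-1/r})$ as $\varepsilon\to0$.*

**Proof.** Corollary 3.1 gives $\Phi(\sigma)=O(N^{-r})$ and $\Psi(\sigma)\to0$. $\square$

The value $s_c=0$ is always admissible. If $s_u=s_z=s$ and $s_w=s_y=t$, then $r=s+t$. With the estimator of Example 2.2, the algorithm therefore attains the rate characterized in Theorem 3.2. The assumptions on rates in [5] correspond to $s_u,s_w\ge s$ and $s_z,s_y,s_c\ge t$. They again give $r\ge s+t$, now without restriction on the dimensions.

## 5. THE NUMBER OF LINEAR SOLVES

Algorithm A may take many steps, since a single direction can concentrate on a few elements. We now treat many directions at once. Throughout this section, $\eta_T$ is the residual estimator of Example 2.1, and $\dim Q,\dim Z\le n$. We use orthonormal coordinates in both spaces.

Fix $\varepsilon,\varepsilon_0>0$, and put $\nu=1/(6400\Lambda^3)$ and $n_*=\lceil\nu^{-1}\ln(2n)\rceil$. The algorithm runs in stages. Prices are kept from one stage to the next.

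**Algorithm B.** The first stage starts on $T_0$. A stage starting on $T$ is as follows.

1. Solve the discrete control problem on $T$, and compute $b_i\in[k_i,2k_i]$, where $k_i=\kappa_T(L^i_T)$. Stop if $\Phi(b)\le\varepsilon$. Call $i$ *active* if $b_i>16\Lambda(\pi_i(b)+\varepsilon_0)$. Set $T'=T$ and $G_i=0$.
2. For each active $i$, let $H_i(\tau)$ be the matrix of the form $p\mapsto\eta_{T'}(\tau;L^i_Tp)^2/(\Lambda b_i^2)$. Put
$$H_i=\sum_{\tau\in T'}H_i(\tau),\qquad X_i=\sum_{m=0}^{n_*}\frac{(G_i/2)^m}{m!}.$$
Compute approximations $\xi_i(\tau)$ of $\operatorname{tr}(X_iH_i(\tau)X_i)$ and $\xi_i^0$ of $\operatorname{tr}X_i^2$, each with relative error at most $1/2$. Let $\xi_i(T')=\sum_\tau\xi_i(\tau)$.
3. If $\xi_i(T')\le\nu\xi_i^0$ for some active $i$, choose one such $i$ and add $H_i$ to $G_i$. If this is the $n_*$-th addition to $G_i$, then $i$ *closes* the stage, and a new stage starts on $T'$. Otherwise return to 2.
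4. If there is no such $i$, perform a marking step on $T'$ with $\mu(\tau)=\sum_{i\text{ active}}\xi_i(\tau)/\xi_i(T')$, and return to 2.

The matrices are never assembled. Steps 1 and 2 use two facts about positive semidefinite matrices of order at most $n$. Each holds with probability at least $1-\delta'$.

- From a random start, $O(\log(2n/\delta'))$ power iterations give a Rayleigh quotient of at least a quarter of the largest eigenvalue [22].
- The mean of the quadratic form over $\lceil32\ln(2/\delta')\rceil$ independent standard Gaussian vectors approximates the trace with relative error at most $1/2$ [26].

Given $0<\delta<1$, we allow the $m$-th execution of step 1 or 2 the total failure probability $\delta/(2m^2)$.

**Theorem 5.1.** *Suppose the assumptions of Theorem 4.1 and of this section. Let $N$ satisfy (4.1), with a larger constant $K$ and with each $\sigma_i$ replaced by $\sigma_i+\varepsilon_0$. Put*

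$$\kappa_0=\max_i\kappa_{T_0}(L^i),\qquad\ell=\log\big(2+n+\#T_0+N+\delta^{-1}+\kappa_0/\varepsilon_0\big).$$

*With probability at least $1-\delta$, Algorithm B stops with $\gamma\|q-q_T\|\le\varepsilon$ and $|T|\le KN$. It solves $O(\ell)$ discrete control problems, refines $O(\ell^2)$ times, and performs $O(\ell^5)$ further solves of the discrete state equation. All constants depend only on $T_0$, $\Gamma_D$, $\mathsf A$, the polynomial degree and $\vartheta$.*

**Proof.** We work on the event that no randomized computation fails. It has probability at least $1-\delta$. The error bound at termination follows from Proposition 2.2.

For active $i$, let $(p_j)$ be the columns of $X_i/(\operatorname{tr}X_i^2)^{1/2}$, and define $\zeta_i$ as in Lemma 4.2. By (2.1), $0\le H_i\le I$. The ratios $\xi_i(M)/\xi_i(T')$ and $\zeta_i(M)^2/\zeta_i(T')^2$ differ by a factor of at most three. In every marking step,

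$$\tfrac13\nu\Lambda b_i^2\le\zeta_i(T')^2\le\Lambda b_i^2\qquad\text{for all active }i. \tag{5.1}$$

*Number of elements.* The $\pi_i$ are polynomials of degree at most seven with nonnegative coefficients. So an inactive index satisfies $k_i\lesssim\varepsilon_0+\pi_i(k)$. If all indices were inactive, Lemma 4.3 would give $\Phi(b)\le\varepsilon$. Hence a stage that passes step 1 has an active index.

Suppose a marking step has $\mu(T'\cap I(T^*))<2\vartheta\le1/(6\Lambda)$. Then Lemma 4.2 applies to every active index, and (5.1) gives $k_i\le b_i\lesssim\sigma_i+\pi_i(k)$. Lemma 4.3, with $x_i=\sigma_i+\varepsilon_0$, again gives $\Phi(b)\le\varepsilon$, a contradiction. Lemma 4.1 and (1.3) now bound the size of all meshes by $KN$.

*Length of a stage.* In each marking step, some active $i$ satisfies $\zeta_i(M)^2\ge\frac{\vartheta}{15}\zeta_i(T')^2$. Fix $i$ and a period during which $G_i$, and hence $(p_j)$, is unchanged. Let $T_1\le T_2\le\dots$ be the meshes in this period on which the inequality holds for $i$.

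We sum the standard estimator reduction [9, Corollary 3.4] over $j$. With $\theta<1$ independent of the family, this gives

$$\zeta_i(T_{m+1})^2\le\theta\,\zeta_i(T_m)^2+K\sum_j\|(S_{T_{m+1}}-S_{T_m})L^i_Tp_j\|^2 .$$

Orthogonality of the increments and reliability yield $\sum_m\zeta_i(T_m)^2\lesssim\zeta_i(T_1)^2$. By (5.1), there are only $O(1)$ such meshes. Each $G_i$ receives at most $n_*$ additions, so a stage executes step 2 at most $O(n_*)$ times.

*Number of stages.* We have $0\le G_i\le n_*I$. For $0\le x\le n_*/2$, Markov's inequality for a Poisson variable of mean $x$ gives $\frac12e^x\le\sum_{m\le n_*}x^m/m!\le e^x$. Therefore

$$\tfrac14e^{G_i}\le X_i^2\le e^{G_i}.$$

Whenever $H_i$ is added in step 3, we have $\operatorname{tr}(X_i^2H_i)\le3\nu\operatorname{tr}X_i^2$. Hence $\operatorname{tr}(e^{G_i}H_i)\le12\nu\operatorname{tr}e^{G_i}$. The Golden–Thompson inequality and $e^{H_i}\le I+2H_i$ give

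$$\operatorname{tr}e^{G_i+H_i}\le\operatorname{tr}(e^{G_i}e^{H_i})\le(1+24\nu)\operatorname{tr}e^{G_i}.$$

If $i$ closes the stage, then $\|G_i\|\le\ln n+24\nu n_*\le25\nu n_*$. By (2.1), the last summand of $G_i$ is at most $\Lambda$ times each of the $n_*$ summands. Its norm is thus at most $25\Lambda\nu$, which means

$$\kappa_{T'}(L_T^i)\le5\Lambda\sqrt\nu\,b_i=\frac{b_i}{16\sqrt\Lambda}.$$

Since $i$ is active, (2.4) gives $\kappa_T(L^i-L^i_T)\le b_i/(16\Lambda)$. Using (2.1) once more, we find

$$\kappa_T(L^i)\ge\frac{b_i}4>\varepsilon_0,\qquad\kappa_{T''}(L^i)\le\frac{b_i}8\quad\text{for all }T''\ge T'.$$

So the starting value $\kappa_T(L^i)$ at least halves from one stage closed by $i$ to the next. It lies between $\varepsilon_0$ and $\sqrt\Lambda\kappa_0$. There are therefore $O(\ell)$ stages and $O(\ell^2)$ executions of step 2.

*Solves.* One execution of step 2 needs $O(\ell)$ Gaussian vectors, because the same vectors serve all $\#T'+1$ traces of an index. Applying $X_i$ takes $n_*$ products with $G_i$. This matrix has at most $n_*$ summands, and each is applied with at most four solves. The total is $O(\ell^2\cdot\ell\cdot n_*^2)=O(\ell^5)$. The power iterations add $O(\ell^2)$ solves. $\square$

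For a fixed problem as in Corollary 4.1 and small $\varepsilon$, the choice $\varepsilon_0=\varepsilon^2$ preserves the rate $r$.

## 6. EXAMPLE

We consider the Dirichlet Laplacian on a Lipschitz polygon, which may have re-entrant corners. Let $Q=Z=L^2(\Omega)$, let $B$ and $C$ be the embeddings, and let $f,g\in L^2(\Omega)$. The set $Q_{ad}$ is any nonempty closed convex set, and the estimator is that of Example 2.1.

Summing over an orthonormal basis $(p_j)$ of $Q$, as in [5], gives $\sum_j\|(S-S_T)p_j\|^2=\infty$ on every mesh. Indeed, the reciprocals of the Dirichlet eigenvalues are not summable, and $S_T$ has finite rank.

In contrast, step 2 of Algorithm A is a finite-dimensional problem. Split $p$ into its $L^2$ projection onto the discontinuous piecewise polynomials of the given degree and a remainder. The form $\eta_T(p)^2$ splits accordingly. On the remainder it is a constant multiple of $\|h_Tp\|_{L^2}^2$, where $h_T$ is the local mesh size.

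For each $l\in L^2(\Omega)$, the function $Sl$ is the sum of an $H^2$ function and finitely many corner singularities [19]. Hence $Sl\in\mathcal A^{1/2}$ by [16]. Since $\eta_T(l)\lesssim\|(S-S_T)l\|+\|h_Tl\|_{L^2}$, overlay with a uniform refinement gives $\sigma_N(l)=O(N^{-1/2})$. Corollary 4.1 applies with all $s_i=1/2$. Algorithm A thus reaches control accuracy $\varepsilon$ with $O(\varepsilon^{-1})$ elements. For linear elements, this is the second-order behavior known on convex domains [18]. The algorithm uses no information about the corners.

## 7. CONCLUSIONS

For regularized linear-quadratic problems with a symmetric elliptic state equation, the rate gained by the control is determined by the individual responses $w_p$ and $y_p$. This holds in every Hilbert control space. An adaptive algorithm attains this rate, for the approximation classes of the estimator it uses, with a guaranteed bound on the control error.

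The characterization in Theorem 3.2 concerns whole classes of data, and the instance optimality in Theorem 4.1 concerns the product $\Phi$. For particular data, the true error can be smaller than this product. The bound on the number of solves is proved for finite-dimensional $Q$ and $Z$, and its constants have not been optimized. Nonlinear state equations and the separate adaptation of a control mesh, both considered in [3], are not covered.
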